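# Matching the Best Shared Policy in Polynomial Time in Heterogeneous Tabular Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global guarantees for federated reinforcement learning (FRL) with heterogeneous dynamics usually stop at an error floor. Training each agent alone avoids the floor but gives up the speed-up from collaboration. We remove the floor, relative to the best shared policy, for tabular discounted problems whose initial distribution has full support. Our polynomial-time algorithm, `FedPivot`, gives each of $M$ agents its own deterministic stationary policy. For any $\epsilon>0$, their expected average return is at least that of the best shared *history-dependent* policy, minus $\epsilon$. Each agent uses $\tilde O(1+N/(M\epsilon^2))$ samples over $O(\log(1/\epsilon))$ rounds, in which it uploads coarse empirical kernels and advantage estimates. These bounds hide polynomial factors in the size of the MDP, the horizon and the inverse of the smallest initial probability. Here $N\le M$ is a covering number of the environments at a scale that does not depend on $\epsilon$ or $M$. Below an explicit heterogeneity level, $N=1$ and the speed-up is linear. The factor $N$ is necessary. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even when $N=1$, no polynomial-time algorithm reaches this benchmark with one shared policy, or without an additive sample cost. Thus a number of private samples that is polylogarithmic in $1/\epsilon$ lets a large federation attain an NP-hard benchmark.

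## 1 Introduction

In federated reinforcement learning (FRL), $M$ agents interact with their own Markov decision processes (MDPs) and exchange information through a server. The aim is a *linear speed-up*: each agent should need $M$ times fewer samples than it would alone. When the transition kernels differ, the standard objective is the average return of a shared policy (Jin et al., 2022).

Labbi et al. (2025) showed that this objective behaves differently from a single MDP. Deterministic, stationary, history-dependent and agent-aware policies form a strict hierarchy. They also proved that federated policy gradient (`FedPG`) has a linear speed-up, down to an error floor that grows with the heterogeneity, and they asked for methods that converge exactly. This leads to the question studied here:

> Can a polynomial-time algorithm do as well as the best shared policy, to any accuracy, and keep the linear speed-up?

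The two natural approaches fail. Computing the best shared history-dependent policy is NP-hard, even for nearly identical environments (Theorem 3.1). Learning each agent's own optimal policy is computationally easy, but costs $\Omega(\epsilon^{-2})$ samples per agent however large $M$ is (Theorem 5.1).

We obtain a positive answer by keeping the shared benchmark and letting the *output* depend on a few private samples. These samples may be far too few for an agent to tell its environment from the others. However, a shared policy learns about an environment only through one trajectory, and a few private samples contain at least as much information. We show how to use them efficiently. Our contributions are the following.

- **No floor, in polynomial time.** For tabular MDPs with a full-support initial distribution, the expected gap between `FedPivot` and the best shared history-dependent policy is at most a geometrically decaying term plus a term of order $\sqrt{N/(MB)}$. Here $B$ is the batch size and $N$ is a covering number of the environments (Theorem 4.4). The constants are explicit, and no regularization or Łojasiewicz condition is needed.
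- **Linear speed-up.** For $N=1$, the speed-up is linear up to an additive cost that is polylogarithmic in $1/\epsilon$ and $M$ (Corollary 4.5). This case includes every instance on which the bound for unregularized `FedPG`, started from the uniform policy, is non-trivial.
- **Few-shot benchmarks.** The same results hold against every shared rule that first adapts to its environment with $m$ simulator queries. The covering scale and the additive cost then depend polynomially on $m$.
- **Lower bounds.** The factor $N$ is necessary, and the benchmark cannot be raised to the agent-aware optimum. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, agent-specific outputs and an additive sample cost are also necessary.

**Table 1:** Guarantees in tabular FRL with heterogeneous dynamics.

| Method | Output | Compared with | Error floor | Linear speed-up |
|---|---|---|---|---|
| `FedSVRPG-M` (Wang et al., 2024) | shared | stationary point | – | ✓ |
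| `FedPG` (Labbi et al., 2025) | shared | agent-aware optimum | yes | ✓ |
| Independent training | per agent | agent-aware optimum | none | ✗ |
| `FedPivot` (this work) | per agent | best shared history-dependent policy | none | ✓ if $N=O(1)$ |

Section 2 reviews earlier work. Section 3 sets up the problem and states the computational obstacle. Section 4 presents the algorithm and its guarantees, and Section 5 gives the statistical lower bounds. Proofs are in the appendices.

## 2 Related Work

**Federated Reinforcement Learning.** When only the rewards differ, FRL reduces to one MDP and has no floor (Zhu et al., 2024). When the dynamics differ, analyses give stationary points (Wang et al., 2024) or a neighborhood of the optimum (Jin et al., 2022; Zhang et al., 2024; Labbi et al., 2025). Exact convergence is known for linear-quadratic control with small heterogeneity, where the averaged cost remains gradient dominated (Fujinami et al., 2025; Lee and Matni, 2026).

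**Personalization.** Labbi et al. (2026) solve each agent's own linear fixed-point problem, with a speed-up when the problems are close enough. Wang et al. (2026) rely on a shared representation, and Beikmohammadi et al. (2026) analyze meta-policy gradients. To our knowledge, no earlier polynomial-time method matches the best shared policy to arbitrary accuracy with a linear speed-up under heterogeneous tabular dynamics. Comparing individual decisions with the best common rule goes back to compound decision theory (Robbins, 1951); see also Gupta and Kallus (2022).

**Multi-Model and Latent MDPs.** For general families of MDPs, optimizing a shared Markov policy is NP-hard and optimizing a shared history-dependent policy is PSPACE-hard (Buchholz and Scheftelowitsch, 2019; Steimle et al., 2021). Positive learning results use separated models (Kwon et al., 2021; Chen et al., 2024) or a low-dimensional task distribution (Rimon et al., 2022). We assume neither.

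**Origins of the Techniques.** Our outer loop follows conservative policy iteration and boosting (Kakade and Langford, 2002; Brukhim et al., 2022), with the single-state switches of the simplex method (Ye, 2011). Our acceptance test is a form of the two-coin method (Gonçalves et al., 2017). The server's program combines reusable samples for policy evaluation (Kearns et al., 1999), low-degree approximation for improper learning (Kalai et al., 2008), and the sequence form of game trees (Koller et al., 1994).

## 3 Heterogeneous Federated Reinforcement Learning

**Problem setting.** Agent $c\in[M]$ has the MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r,\rho)$, with $2\le|\mathcal S|,|\mathcal A|<\infty$ and rewards in $[0,1]$. Write $\mathcal U=\mathcal S\times\mathcal A$. The return of a policy in environment $c$ is $J_c(\pi)=\mathbb E[\sum_t\gamma^t\mathsf r(s_t,a_t)]$. For a tuple $\boldsymbol\pi=(\pi_c)_c$, let
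$$J(\boldsymbol\pi)=\frac1M\sum_{c=1}^MJ_c(\pi_c).$$
We write $J(\sigma)$ when all agents use the same policy $\sigma$.

An agent can reset its environment to $s_0\sim\rho$ and take transitions, observing the rewards. Each reset or transition counts as one *sample*. Sample counts are expectations, averaged over agents. We make the exploration assumption of Labbi et al. (2025).

**A-1.** *The initial distribution satisfies $\rho_{\min}:=\min_s\rho(s)>0$.*

**Benchmarks.** Fix an integer $m\ge0$. A *shared $m$-shot policy* is a randomized procedure that does not see the index $c$. It first makes $m$ adaptive queries $u\in\mathcal U$, each answered by a fresh draw from $\mathsf P_c(\cdot|u)$. It then acts from $s_0\sim\rho$, using these answers and the whole state-action history. The procedure may be designed with full knowledge of all $M$ kernels.

Let $J_m^\star$ be the supremum of $J(\sigma)$ over such policies. Then $J^\star_0$ is the optimum over shared history-dependent policies, and
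$$\max_{\sigma\text{ stationary}}J(\sigma)\le J_0^\star\le J_1^\star\le\dots\le J^\star_{\rm aware}:=\frac1M\sum_c\max_\pi J_c(\pi).$$
The reader may take $m=0$ throughout.

**Heterogeneity.** For a signed kernel $X$, let $\|X\|=\max_{u}\sum_s|X(s|u)|$. The usual heterogeneity level is $\varepsilon_{\mathsf P}=\max_{c,c'}\|\mathsf P_c-\mathsf P_{c'}\|$. Define
$$L=m+\frac1{1-\gamma},\qquad \Lambda=\Big\lceil\max(|\mathcal S|,|\mathcal A|,L)^{1/2}\Big\rceil,\qquad \varepsilon_\star=\frac1{4L\Lambda}.\tag{1}$$
Let $N$ be the smallest number of groups into which the agents can be split so that $\|\mathsf P_c-\mathsf P_{c'}\|\le\varepsilon_\star$ within each group.

We always have $N\le M$, and $N=1$ when $\varepsilon_{\mathsf P}\le\varepsilon_\star$. For $m=0$ and large state spaces, $\varepsilon_\star$ is about $(1-\gamma)/(4\sqrt{|\mathcal S|})$. This scale does not shrink with the target accuracy, so agents in one group cannot be treated as identical.

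**The computational obstacle.** Call an algorithm *efficient* if its expected running time is polynomial in $M,|\mathcal S|,|\mathcal A|,L,1/\rho_{\min},1/\epsilon$ and the bit lengths of $\gamma$ and the rewards, which we take to be rational. Its output policies must also be executable in time polynomial in these quantities and the length of the history.

**Theorem 3.1.** *Let $m=0$, and fix $\eta\in(0,1)$ and a polynomial $q$. Consider efficient algorithms that achieve $\mathbb E[J(\boldsymbol\pi)]\ge J_0^\star-\epsilon$ for every $\epsilon>0$, on every two-action instance satisfying **A-1** and $\varepsilon_{\mathsf P}\le\varepsilon_\star$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no such algorithm has either of the following properties:*

*(a) it returns the same history-dependent policy to all agents;*

*(b) it uses at most $|\mathcal S|^{1-\eta}+q\big(|\mathcal S|,\frac1{1-\gamma},\frac1{\rho_{\min}},\frac1\epsilon\big)/M$ samples per agent.*

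The proof is in Appendix B. An efficient algorithm must therefore personalize, and each agent must collect some samples however large the federation is. We now show that this number can be almost independent of $\epsilon$.

## 4 Solving Federated Reinforcement Learning with Randomized Pivots

Each agent holds a deterministic stationary policy $\pi_c$. In each round, the server proposes to change it at one random state, and the agent accepts or rejects the change.

### 4.1 The pivot rule

A *stopped rollout* starts from $\rho$ and stops at an independent time $\tau$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Under a policy $\pi$ in environment $c$, the law of $(s_\tau,a_\tau)$ is the occupancy measure $d_c^\pi$. Let $A_c^\pi=Q_c^\pi-V_c^\pi$ be the advantage function.

Switching the action at $s$ to $a$ changes the return by $A_c^\pi(s,a)$ times a factor that depends on the agent. This factor prevents us from averaging advantages across agents. The following test cancels it exactly.

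> `Pivot`$(\pi,s,a)$. Let $\pi'$ equal $\pi$, except that $\pi'(s)=a$. Run independent stopped rollouts of $\pi'$ until one stops in state $s$. Return $\pi'$ if that rollout stopped at time $0$, and $\pi$ otherwise.

**Lemma 4.1** (Exact linearization)**.** *Assume **A-1**. In environment $c$, the output $\pi^+$ of* `Pivot`$(\pi,s,a)$ *satisfies*
$$\mathbb E[J_c(\pi^+)]-J_c(\pi)=\rho(s)A_c^\pi(s,a).$$

Let $y_c(s,a)=\rho(s)A_c^{\pi_c}(s,a)$. If the pair $(s,a)$ is drawn from a sub-probability vector $p_c\in\mathbb R^{\mathcal U}$, the expected gain is $\langle p_c,y_c\rangle$. There is no second-order error and no step size.

To estimate $y_c$, the agent runs $B$ stopped rollouts in which the first action is uniform and the later actions follow $\pi_c$. It computes
$$Z_c(s,a)=\frac{|\mathcal A|}{(1-\gamma)B}\sum_{b=1}^B\mathbf 1\{s_0^b=s\}\Big(\mathbf 1\{a_0^b=a\}-\mathbf 1\{a_0^b=\pi_c(s)\}\Big)\,\mathsf r(s^b_{\tau_b},a^b_{\tau_b}).\tag{2}$$
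This estimate is unbiased but very noisy, since $B$ may equal $1$. The server must pool the $Z_c$ to choose good proposals.

### 4.2 Query trees and the server's program

Given a benchmark policy $\sigma$, a good proposal for agent $c$ is a draw from $d_c^\sigma$, suitably thinned. Searching over $\sigma$ is hard, so the server searches over a larger set with a simpler description.

A *query tree* $g$ of depth $j$ consists of maps $g_i:\mathcal S^{i-1}\to\mathcal U$ for $i\le j$ and a leaf map $g_{j+1}:\mathcal S^j\to\mathcal U\cup\{\bot\}$. It makes $j$ adaptive queries and then outputs a pair or nothing. For signed kernels $X_1,\dots,X_j$, define
$$g(X_1,\dots,X_j)=\sum_{s_1,\dots,s_j}\ \prod_{i=1}^jX_i\big(s_i\,\big|\,g_i(s_1,\dots,s_{i-1})\big)\ \mathbf e_{g_{j+1}(s_1,\dots,s_j)}\in\mathbb R^{\mathcal U},\tag{3}$$
where $\mathbf e_u$ is a basis vector and $\mathbf e_\bot=0$. Let $\mathcal T_j$ be the convex hull of these multilinear maps.

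In each round the server draws a depth $T$. Agent $c$ sends $T$ independent empirical kernels $\hat{\mathsf P}_{c,1},\dots,\hat{\mathsf P}_{c,T}$, each built from
$$n_T=\Big\lceil8\varepsilon_\star^{-2}\big(|\mathcal S|+\log(M|\mathcal U|(T+1))\big)\Big\rceil\tag{4}$$
transitions per pair. A transition from $(s,a)$ is obtained by resetting until $s_0=s$ and then playing $a$.

The server clusters the agents greedily. It picks an unassigned agent $c_0$ as a center, assigns to it every unassigned $c$ with $\max_t\|\hat{\mathsf P}_{c,t}-\hat{\mathsf P}_{c_0,t}\|\le2\varepsilon_\star$, and repeats. For $c$ in the cluster of $c_0$ and $I\subseteq[T]$, let $\Delta_c^I=(\hat{\mathsf P}_{c,t}-\hat{\mathsf P}_{c_0,t})_{t\in I}$. Set
$$k=\Big\lfloor\frac{\log M}{2\log(2\Lambda)}\Big\rfloor,\qquad\beta_T=\sum_{j>k}\binom Tj(2\varepsilon_\star)^j.\tag{5}$$

For a cluster $\mathcal C$, let $\mathcal P_{\mathcal C}$ be the set of tuples $(p_c)_{c\in\mathcal C}$ of sub-probability vectors with the following property. There exist maps $g_I\in\mathcal T_{|I|}$, common to the cluster, such that
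$$\Big\|p_c-\sum_{I\subseteq[T],\,|I|\le k}g_I(\Delta_c^I)\Big\|_1\le\beta_T\qquad\text{for all }c\in\mathcal C.\tag{6}$$
The maps $g_I$ need not be consistent with one another or with any policy. This is what makes the set tractable.

**Lemma 4.2** (Relaxation)**.** *For every cluster $\mathcal C$ and every $g\in\mathcal T_T$, the tuple $\big(g(\hat{\mathsf P}_{c,1},\dots,\hat{\mathsf P}_{c,T})\big)_{c\in\mathcal C}$ belongs to $\mathcal P_{\mathcal C}$. Maximizing a linear function over $\mathcal P_{\mathcal C}$ is a linear program with a number of variables and constraints polynomial in $M$, $|\mathcal U|$ and $\sum_{j\le k}\binom Tj$.*

**Algorithm 1** `FedPivot`

*Input:* number of rounds $R$, batch size $B$, benchmark level $m$, and arbitrary deterministic stationary policies $\pi_c^0$.

For $r=0,\dots,R-1$, with fresh samples at each step:

1. The server draws $\tau$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ and broadcasts $T=m+\tau$.
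2. Each agent sends $(\hat{\mathsf P}_{c,t})_{t\le T}$ and the vector $Z_c$ of (2), computed for $\pi_c^r$.
3. For each cluster $\mathcal C$, the server computes $\hat p\in\arg\max_{p\in\mathcal P_{\mathcal C}}\sum_{c\in\mathcal C}\langle p_c,Z_c\rangle$ and sends $\hat p_c$ to agent $c$.
4. With probability $\hat p_c(s,a)$, agent $c$ sets $\pi_c^{r+1}=$ `Pivot`$(\pi_c^r,s,a)$. With the remaining probability, it keeps $\pi_c^r$.

### 4.3 Analysis of `FedPivot`

The set $\mathcal P_{\mathcal C}$ is large enough to contain the proposals of every benchmark policy. It is also small enough that the server cannot overfit the noise in the $Z_c$. These two facts give the following lemma, proved in Appendix C. Let $\mathcal F^r$ denote the history before round $r$, and let $\iota=\log(2|\mathcal S||\mathcal A|)$.

**Lemma 4.3** (Ascent lemma)**.** *Assume **A-1**. For every shared $m$-shot policy $\sigma$,*
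$$\mathbb E[J(\boldsymbol\pi^{r+1})\,|\,\mathcal F^r]-J(\boldsymbol\pi^r)\ \ge\ (1-\gamma)\rho_{\min}\big(J(\sigma)-J(\boldsymbol\pi^r)\big)-\frac{9|\mathcal A|}{1-\gamma}\sqrt{\frac{N\iota}{MB}}.$$

Unrolling this inequality gives the main result.

**Theorem 4.4** (Convergence rate of `FedPivot`)**.** *Assume **A-1**. For all kernels $\mathsf P_1,\dots,\mathsf P_M$, all $m\ge0$ and all $R,B\ge1$,*
$$J_m^\star-\mathbb E[J(\boldsymbol\pi^R)]\ \le\ \frac{\big(1-(1-\gamma)\rho_{\min}\big)^R}{1-\gamma}+\frac{9|\mathcal A|}{(1-\gamma)^2\rho_{\min}}\sqrt{\frac{N\iota}{MB}}.$$

Heterogeneity enters only through $N$, which multiplies the variance and creates no bias. For a given $B$, the algorithm does not need to know $N$.

**Corollary 4.5** (Sample, communication and time complexity)**.** *Assume **A-1** and let $\epsilon\in(0,1)$. Choose*
$$R=\Big\lceil\frac1{(1-\gamma)\rho_{\min}}\log\frac2{(1-\gamma)\epsilon}\Big\rceil,\qquad B=\Big\lceil\frac{324\,|\mathcal A|^2N\iota}{(1-\gamma)^4\rho_{\min}^2M\epsilon^2}\Big\rceil.$$
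*Then* `FedPivot` *is efficient and satisfies $\mathbb E[J(\boldsymbol\pi^R)]\ge J_m^\star-\epsilon$. Each agent exchanges $O(L|\mathcal S|^2|\mathcal A|)$ numbers per round in expectation, and uses in total*
$$\tilde O\left(\frac{N}{M\epsilon^2}\cdot\frac{|\mathcal A|^2}{(1-\gamma)^6\rho_{\min}^3}+\frac{L^3\Lambda^2|\mathcal S|^2|\mathcal A|}{(1-\gamma)\rho_{\min}^2}\right)\tag{7}$$
*samples. Here $\tilde O$ hides powers of logarithms of $M,|\mathcal S|,|\mathcal A|,L$ and $1/\epsilon$.*

Any upper bound on $N$ can replace it in the corollary. With the other parameters fixed and $M$ of order $N/\epsilon^2$, each agent needs only $O(\log^2(1/\epsilon))$ samples.

**Comparison with `FedPG`.** The floor in Corollary D.13 of Labbi et al. (2025) is $10\,\varepsilon_{\mathsf P}\,\mu^{-1/2}(1-\gamma)^{-3}$, where $\mu$ is a Łojasiewicz constant. For a uniform initial policy, the expression in their Lemma D.9 gives $\mu\le1/(2|\mathcal S||\mathcal A|^2)$. The floor is therefore below the trivial bound $1/(1-\gamma)$ only if
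$$\varepsilon_{\mathsf P}<\frac{(1-\gamma)^2}{14\,|\mathcal S|^{1/2}|\mathcal A|}.$$
For $m=0$ we have $\Lambda\le2|\mathcal S|^{1/2}|\mathcal A|/(1-\gamma)$, so this condition implies $N=1$.

The simulation lemma (Kearns and Singh, 2002) also gives $J_{\rm aware}^\star-J_0^\star\le\varepsilon_{\mathsf P}/(1-\gamma)^2$. Hence Theorem 4.4 yields a smaller floor against their agent-aware benchmark as well. On the other hand, `FedPG` returns a single policy and communicates only its parameters.

## 5 Statistical Lower Bounds

The following bounds allow unlimited computation and communication, and history-dependent outputs for each agent. They follow from a standard two-point argument, given in Appendix E.

**Theorem 5.1.** *Let $m=0$ and $\epsilon\le1/512$.*

*(a) Let $d\ge0$ be an integer and let $M$ be a multiple of $2^d$. There is a family of two-action instances with $|\mathcal S|=2d+4$, $(1-\gamma)^{-1}=2d+2$, $\rho_{\min}\ge1/(2|\mathcal S|)$ and $N\le2^d$ with the following property. Any algorithm achieving $\mathbb E[J(\boldsymbol\pi)]\ge J_0^\star-\epsilon$ on the whole family uses at least $2^{-16}\,2^d/(M\epsilon^2)$ samples per agent on one of its members.*

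*(b) For every $M$, there is a family of instances with four states, two actions, $\gamma=1/2$, $\rho_{\min}\ge1/8$ and $N=1$ with the following property. Any algorithm achieving $\mathbb E[J(\boldsymbol\pi)]\ge J^\star_{\rm aware}-\epsilon$ on the whole family uses at least $2^{-16}/\epsilon^2$ samples per agent on one of its members.*

In (a), every other factor in (7) is polynomial in $d$. The term $N/(M\epsilon^2)$ is thus tight up to logarithms on this family. By (b), history-dependent policies are the highest level of the hierarchy of Labbi et al. (2025) that can be matched to arbitrary accuracy with a linear speed-up.

## 6 Conclusion

In tabular FRL with a full-support initial distribution, the best shared policy can be matched to any accuracy in polynomial time. The speed-up is $M/N$, up to an additive cost that is polylogarithmic in the accuracy. Personalization plays a computational role here, since it makes an NP-hard benchmark attainable.

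The guarantee concerns the expected average return, not each agent separately. The agents reveal coarse models of their environments, the polynomial factors are large, and we report no experiments. It remains open whether **A-1** can be removed, and whether a server that sees only sums of messages can achieve the same result.

## References

Beikmohammadi, A., Khirirat, S., and Magnússon, S. (2026). Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients. arXiv:2609.22833.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brukhim, N., Hazan, E., and Singh, K. (2022). A boosting approach to reinforcement learning. *NeurIPS*.

Buchholz, P. and Scheftelowitsch, D. (2019). Computation of weighted sums of rewards for concurrent MDPs. *Mathematical Methods of Operations Research*, 89.

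Chen, F., Daskalakis, C., Golowich, N., and Rakhlin, A. (2024). Near-optimal learning and planning in separated latent MDPs. *COLT*.

Fujinami, T., Lee, B. D., Matni, N., and Pappas, G. J. (2025). Policy gradient for LQR with domain randomization. *CDC*.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

Gonçalves, F. B., Łatuszyński, K., and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 31.

Gupta, V. and Kallus, N. (2022). Data pooling in stochastic optimization. *Management Science*, 68.

Jin, H., Peng, Y., Yang, W., Wang, S., and Zhang, Z. (2022). Federated reinforcement learning with environment heterogeneity. *AISTATS*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

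Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.

Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Koller, D., Megiddo, N., and von Stengel, B. (1994). Fast algorithms for finding randomized strategies in game trees. *STOC*.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2021). RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*.

Labbi, S., Mangold, P., Tiapkin, D., and Moulines, E. (2025). On global convergence rates for federated policy gradient under heterogeneous environment. arXiv:2505.23459. A revised version appeared at *AISTATS* 2026; our numbering follows the 2025 preprint.

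Labbi, S., Mangold, P., and Moulines, E. (2026). Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555.

Lee, J. and Matni, N. (2026). Globally convergent federated LQR for heterogeneous dynamics. arXiv:2612.31165.

Rimon, Z., Tamar, A., and Adler, G. (2022). Meta reinforcement learning with finite training tasks: a density estimation approach. *NeurIPS*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.

Steimle, L. N., Kaufman, D. L., and Denton, B. T. (2021). Multi-model Markov decision processes. *IISE Transactions*, 53.

Wang, H., He, S., Zhang, Z., Miao, F., and Anderson, J. (2024). Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments. *ICML*.

Wang, L. M., Yang, P., and Su, L. (2026). Collaborative yet personalized policy training: Single-timescale federated actor-critic. arXiv:2605.14423.

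Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36.

Zhang, C., Wang, H., Mitra, A., and Anderson, J. (2024). Finite-time analysis of on-policy heterogeneous federated reinforcement learning. *ICLR*.

Zhu, F., Heath, R. W., and Mitra, A. (2024). Towards fast rates for federated and multi-task reinforcement learning. *CDC*.

## A Standard facts

**(F1) Performance difference** (Kakade and Langford, 2002). For a stationary policy $\pi$ and any $m$-shot policy $\sigma$,
$$(1-\gamma)\big(J_c(\sigma)-J_c(\pi)\big)=\sum_{s,a}d_c^\sigma(s,a)A_c^\pi(s,a).$$
Dependence of $\sigma$ on the past is harmless. Given the past and $(s_t,a_t)$, the variable $\mathsf r(s_t,a_t)+\gamma V_c^\pi(s_{t+1})-V_c^\pi(s_t)$ has mean $A_c^\pi(s_t,a_t)$, and the discounted sum of these variables telescopes.

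**(F2) Maxima** (Boucheron et al., 2013). A variable with values in $[-v,v]$ is, after centering, sub-Gaussian with variance proxy $v^2$. Proxies add over independent sums. The maximum of $n$ centered sub-Gaussian variables with proxy $V$ has expectation at most $\sqrt{2V\log n}$.

**(F3) Empirical distributions.** The empirical law $\hat P$ of $n$ independent draws from a law $P$ on $\mathcal S$ satisfies $\mathbb P(\|\hat P-P\|_1>x)\le2^{|\mathcal S|}e^{-nx^2/2}$. This is Hoeffding's inequality with a union bound over subsets of $\mathcal S$.

**(F4) Change of instance.** Suppose two instances differ only in some rows of some agents' kernels. Suppose each such row of the first instance has $\chi^2$-divergence at most $\kappa$ from the corresponding row of the second. If $Y\in[-1,1]$ is a function of an algorithm's output, then
$$|\mathbb EY-\mathbb E'Y|\le\sqrt{2\kappa\,n},$$
where $n$ is the expected number of transitions drawn from these rows in the first instance. This follows from $\mathrm{KL}\le\chi^2$, the chain rule at a stopping time (Kaufmann et al., 2016, Lemma 1), and Pinsker's inequality.

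## B On the hardness of the shared benchmark

We prove Theorem 3.1. Consider a formula with $v$ variables and $K$ clauses of at most two literals each. Computing the largest number $\mathrm{OPT}$ of simultaneously satisfiable clauses is NP-hard (Garey et al., 1976).

**The gadget.** The actions are $\pm1$. The states are $(i,z)$ for $0\le i\le v$ and $z=\pm1$, one test state for each clause, and two states $\mathsf{win}$ and $\mathsf{end}$. The reward is $1$ at $\mathsf{win}$ and $0$ elsewhere. Both $\mathsf{win}$ and $\mathsf{end}$ lead to $\mathsf{end}$.

The other transitions depend on a parameter $\alpha\in[0,1/2]$ and a *type* $\theta=(j,b)\in[K]\times\{\pm1\}$.

- From $(i-1,z)$, action $x_i$ leads to $(i,z_i)$. If assigning $x_i$ to variable $i$ satisfies clause $j$, the sign $z_i$ has probability $(1+\alpha bz_i)/2$. Otherwise it is uniform.
- From $(v,z)$, the next state is a uniformly random test state $j'$.
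- From test state $j'$, action $a$ leads to $\mathsf{win}$ with probability $(1+\alpha ba\mathbf 1\{j'=j\})/2$, and to $\mathsf{end}$ otherwise.

Let $\gamma=1-1/(2v+4)$, so that $\Gamma:=\gamma^{v+2}\ge1/2$. For a history-dependent policy $\pi$, let $a_j\in[-1,1]$ be its mean action at test state $j$ given the preceding history. Its return from $(0,+1)$ under type $\theta=(j,b)$ is
$$\frac\Gamma2+\frac{\Gamma\alpha}{2K}G_\theta(\pi),\qquad G_\theta(\pi):=b\,\mathbb E_\theta[a_j]\in[-1,1].\tag{8}$$

**Lemma B.1.** $\ \max_\pi\frac1{2K}\sum_\theta G_\theta(\pi)=\alpha\,\mathrm{OPT}/K$.

*Proof.* Let $\mathbb E_\circ$ denote expectation when all signs are uniform. Let $D_j$ be the random set of variables whose chosen value satisfies clause $j$. The likelihood ratio of the history under type $(j,b)$ is $\prod_{i\in D_j}(1+\alpha bz_i)$. Since $|D_j|\le2$, its odd part in $b$ is $\alpha b\sum_{i\in D_j}z_i$. Therefore
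$$\frac12\sum_{b=\pm1}G_{(j,b)}(\pi)=\alpha\,\mathbb E_\circ\Big[a_j\sum_{i\in D_j}z_i\Big]\le\alpha\,\mathbb E_\circ\Big|\sum_{i\in D_j}z_i\Big|=\alpha\,\mathbb P_\circ(D_j\neq\emptyset).$$
For the last equality, note that the event $D_j=\{i,i'\}$ with $i<i'$ is determined before $z_{i'}$ is drawn. On this event, $|z_i+z_{i'}|$ has conditional mean $1$.

Summing over $j$ gives at most $\alpha\,\mathrm{OPT}$. Equality holds for the policy that plays an optimal assignment and then $a_j=\operatorname{sign}\sum_{i\in D_j}z_i$. ∎

**The instance.** Take $W$ copies of the gadget that share $\mathsf{win}$ and $\mathsf{end}$, so that $|\mathcal S|\le W(2v+K+4)$. Each agent has one type in each copy. Set $\alpha=\varepsilon_\star/2$, which gives $\varepsilon_{\mathsf P}\le\varepsilon_\star$.

Let $\rho_0$ be uniform on the $W$ states $(0,+1)$, and set
$$\delta=\frac{\Gamma\alpha^2}{2K^2},\qquad\rho=\Big(1-\frac\delta{16}\Big)\rho_0+\frac\delta{16}\,\mathrm{Unif}(\mathcal S),\qquad\epsilon=\frac\delta8.$$
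Returns lie in $[0,1]$, so exchanging $\rho$ and $\rho_0$ changes any return by at most $\delta/16$.

Run the algorithm on this instance. Let $F$ be the expected average return of its output, started from $\rho_0$. In both cases of the theorem we will choose $W$, $M$ and the types so that
$$\mathrm{OPT}-\tfrac14\le\frac{F-\Gamma/2}{\delta}\le\mathrm{OPT}+\tfrac18.\tag{9}$$
All parameters will be polynomial in $v+K$. Then $O(\delta^{-2})$ independent runs, each followed by one simulated episode of a random agent, estimate $F$ within $\delta/8$ with probability $9/10$. Rounding recovers $\mathrm{OPT}$. Cutting off the running time by Markov's inequality gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Case (a).** Take $W=1$ and $M=2K$, with one agent of each type. By (8) and Lemma B.1, the best shared policy has return $\Gamma/2+\delta\,\mathrm{OPT}$ from $\rho_0$. This gives the upper bound in (9), because the output is shared. The lower bound follows since $\epsilon+2\cdot\delta/16=\delta/4$.

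**Case (b).** Take $W=\lceil(256K^2(2v+K+4))^{1/\eta}\rceil$, and let $M$ be the smallest positive integer that is at least the value of $q$. The number $n$ of samples per agent then satisfies
$$n\le2|\mathcal S|^{1-\eta}\le W/(128K^2).$$
Draw the types $\theta_{c,w}$ independently and uniformly, anew in each run, and include this randomness in $F$. The optimal policy of Lemma B.1 has expected return $\Gamma/2+\delta\,\mathrm{OPT}$ from $\rho_0$. The lower bound in (9) follows as before.

For the upper bound, fix an agent $c$ and a copy $w$. Let $Y_{c,w}$ be $G_{\theta_{c,w}}$ evaluated at the output $\pi_c$ in copy $w$. Let $n_{c,w}$ be the expected number of transitions that agent $c$ draws from that copy.

Compare with a run in which this copy of this agent has $\alpha=0$, leaving the definition of $G$ unchanged. In that run the output is independent of $\theta_{c,w}$, so $Y_{c,w}$ has mean at most $\alpha\,\mathrm{OPT}/K$. Apply (F4) with $\kappa=\alpha^2$ conditionally on the types, and then Jensen's inequality:
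$$\mathbb E[Y_{c,w}]\le\alpha\,\mathrm{OPT}/K+\alpha\sqrt{2n_{c,w}}.$$
Averaging over $c$ and $w$ and using (8),
$$F\le\Gamma/2+\delta\big(\mathrm{OPT}+K\sqrt{2n/W}\big)\le\Gamma/2+\delta\big(\mathrm{OPT}+\tfrac18\big).\qquad∎$$

## C Ascent lemma

### C.1 Proof of Lemma 4.1

Let $d_c^{\pi'}(s)$ be the probability that a stopped rollout of $\pi'$ stops in $s$. It is at least $(1-\gamma)\rho(s)>0$, so the test terminates. The test accepts with probability
$$\mathbb P(\tau=0\mid s_\tau=s)=\frac{(1-\gamma)\rho(s)}{d_c^{\pi'}(s)}.$$
Since $\pi$ is deterministic, $A_c^\pi(s',\pi(s'))=0$ for every $s'$. Hence (F1) gives
$$J_c(\pi')-J_c(\pi)=\frac{d_c^{\pi'}(s)A_c^\pi(s,a)}{1-\gamma}.$$
Multiplying the two displays proves the lemma. ∎

### C.2 Properties of query trees

**Lemma C.1.** *The following hold for every $j\ge0$.*

*(i) There are at most $(|\mathcal U|+1)^{2|\mathcal S|^j}$ query trees of depth $j$.*

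*(ii) Every $g\in\mathcal T_j$ satisfies $\|g(X_1,\dots,X_j)\|_1\le\prod_i\|X_i\|$. If all $X_i$ are probability kernels, $g(X_1,\dots,X_j)$ is a sub-probability vector.*

*(iii) For $j\ge1$, fixing one argument of $g\in\mathcal T_j$ to a probability kernel gives an element of $\mathcal T_{j-1}$.*

*(iv) For every shared $m$-shot policy $\sigma$ and every $t\ge0$, there is $g^{\sigma,t}\in\mathcal T_{m+t}$ such that, for all $c$,*
$$g^{\sigma,t}(\mathsf P_c,\dots,\mathsf P_c)(s,a)=\frac{\rho_{\min}}{\rho(s)}\,\mathbb P_c^\sigma(s_t=s,a_t=a).$$

*Proof.* (i) A tree has $1+|\mathcal S|+\dots+|\mathcal S|^j\le2|\mathcal S|^j$ nodes, each with at most $|\mathcal U|+1$ possible labels.

(ii) Take absolute values in (3) and sum over $s_j$, then $s_{j-1}$, and so on. Both claims are preserved by convex combinations.

(iii) A probability kernel is a convex combination of deterministic maps $\mathcal U\to\mathcal S$. By multilinearity, it suffices to consider one tree and one such map. The answer to the fixed query is then a function of the earlier answers. Substituting it gives a tree of depth $j-1$.

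(iv) Simulate $\sigma$ as follows. Make its $m$ initial queries, draw $s_0\sim\rho$, and use one query for each of the first $t$ transitions. Output $(s_t,a_t)$ with probability $\rho_{\min}/\rho(s_t)$, and $\bot$ otherwise. Once all randomness other than the answers is fixed, this is a query tree. Let $g^{\sigma,t}$ be the average of these trees. ∎

**Proof of Lemma 4.2.** Write $\hat{\mathsf P}_{c,t}=\hat{\mathsf P}_{c_0,t}+(\hat{\mathsf P}_{c,t}-\hat{\mathsf P}_{c_0,t})$ and expand by multilinearity:
$$g(\hat{\mathsf P}_{c,1},\dots,\hat{\mathsf P}_{c,T})=\sum_{I\subseteq[T]}g_I(\Delta_c^I).$$
Here $g_I$ is $g$ with each argument $t\notin I$ fixed to $\hat{\mathsf P}_{c_0,t}$. It is the same for all $c\in\mathcal C$ and belongs to $\mathcal T_{|I|}$ by Lemma C.1(iii). By Lemma C.1(ii), the left side is a sub-probability vector, and the terms with $|I|>k$ have total norm at most $\beta_T$. This proves the first claim.

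For the second claim we use the sequence form. Introduce variables $x(u_1,s_1,\dots,s_{i-1},u_i)\ge0$ for $1\le i\le j+1$, and set $x(\emptyset)=1$. Impose
$$\sum_{u_i\in\mathcal U}x(u_1,s_1,\dots,u_{i-1},s_{i-1},u_i)=x(u_1,s_1,\dots,u_{i-1})$$
for $i\le j$, and the same constraints with $\le$ for $i=j+1$.

A random tree gives a solution: let $x$ be the probability that it chooses $u_1,\dots,u_i$ when it receives the answers $s_1,\dots,s_{i-1}$. Conversely, given a solution, choose $u_i$ after each history with probability $x(\dots,u_i)/x(\dots,u_{i-1})$. The choice is arbitrary when the denominator vanishes, and any missing mass at the last level goes to $\bot$. Making all these choices independently in advance gives a random tree with the prescribed probabilities. Hence $\mathcal T_j$ is exactly the set of maps
$$g(X_1,\dots,X_j)(u)=\sum_{u_1,s_1,\dots,u_j,s_j}x(u_1,s_1,\dots,u_j,s_j,u)\prod_{i=1}^jX_i(s_i|u_i),$$
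which are linear in $x$.

By (5), $(2\Lambda)^{2k}\le M$. For $j\le k$, the number of variables is therefore at most
$$2|\mathcal U|(|\mathcal S||\mathcal U|)^j\le2|\mathcal U|\Lambda^{6k}\le2|\mathcal U|M^3.$$
We use one such block for each $I$. The constraints (6) become linear after adding $M|\mathcal U|$ auxiliary variables. ∎

### C.3 The server does not overfit

**Lemma C.2.** *For all $j\ge0$, $\mathbb E\binom Tj\le L^j$. Consequently,*
$$\mathbb E\big[(1+\tfrac1{2L})^T\big]\le2,\qquad\mathbb E[\beta_T]\le2/\sqrt M.$$

*Proof.* The geometric variable $\tau$ satisfies $\mathbb E\binom\tau i=h^i$ with $h=\gamma/(1-\gamma)$. By Vandermonde's identity,
$$\mathbb E\binom{m+\tau}j=\sum_{i=0}^j\binom m{j-i}h^i\le(m+h)^j\le L^j.$$
The binomial theorem then bounds the first expectation by $\sum_j2^{-j}=2$. For the second, use $2\varepsilon_\star L=1/(2\Lambda)$ and $(2\Lambda)^{k+1}>\sqrt M$:
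$$\mathbb E[\beta_T]\le\sum_{j>k}(2\Lambda)^{-j}\le2/\sqrt M.\qquad∎$$

**Lemma C.3.** *The number $\hat N$ of clusters satisfies $\mathbb E[\hat N\mid T]\le2N$.*

*Proof.* Call agent $c$ *bad* if $\|\hat{\mathsf P}_{c,t}-\mathsf P_c\|>\varepsilon_\star/2$ for some $t$. By (F3) and (4), this has conditional probability at most $T|\mathcal U|2^{|\mathcal S|}e^{-n_T\varepsilon_\star^2/8}\le1/M$.

Fix a partition into $N$ groups as in the definition of $N$. Two agents of one group that are not bad have empirical kernels within $2\varepsilon_\star$ for every $t$, so they cannot both be centers. Thus $\hat N$ is at most $N$ plus the number of bad agents, and $\mathbb E[\hat N\mid T]\le N+1$. ∎

In the rest of this appendix we condition on $\mathcal F^r$. Let $\xi_c=Z_c-y_c$ and $\nu=|\mathcal A|/((1-\gamma)\sqrt B)$.

In the rollouts of (2), $\mathbb E[\mathsf r(s_\tau,a_\tau)\mid s_0,a_0]=(1-\gamma)Q_c^{\pi_c}(s_0,a_0)$. Hence $\mathbb E\xi_c=0$. The vectors $\xi_c$ are independent of each other, of $T$ and of the empirical kernels. Moreover, $Z_c$ is an average of $B$ independent vectors whose entries are at most $|\mathcal A|/(1-\gamma)$ in absolute value. By (F2), $\langle f,\xi_c\rangle$ is sub-Gaussian with proxy $\nu^2\|f\|_1^2$ for every fixed $f\in\mathbb R^{\mathcal U}$.

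**Lemma C.4.** *Let $\Omega=\sum_{\mathcal C}\max_{p\in\mathcal P_{\mathcal C}}\sum_{c\in\mathcal C}\langle p_c,\xi_c\rangle$. Then $\mathbb E[\Omega]\le9\nu\sqrt{NM\iota}$.*

*Proof.* By (6), and because a linear function on $\mathcal T_j$ is maximized at a tree,
$$\Omega\le\sum_{\mathcal C}\sum_{|I|\le k}\ \max_{g\text{ of depth }|I|}\ \sum_{c\in\mathcal C}\langle g(\Delta_c^I),\xi_c\rangle+\beta_T\sum_{c=1}^M\|\xi_c\|_\infty.$$

Condition on $T$ and the empirical kernels, and fix $\mathcal C$ and $I$ with $|I|=j$. By Lemma C.1(ii), each inner sum is sub-Gaussian with proxy $|\mathcal C|\nu^2(2\varepsilon_\star)^{2j}$. By Lemma C.1(i) and (F2), the expected maximum is at most
$$\nu(2\varepsilon_\star)^j\sqrt{4|\mathcal C||\mathcal S|^j\iota}\le2\nu\sqrt{|\mathcal C|\iota}\,(2L)^{-j}.$$

Fact (F2) also gives $\mathbb E\|\xi_c\|_\infty\le\nu\sqrt{2\iota}$. Sum over $I$ and $\mathcal C$, using $\sum_{\mathcal C}\sqrt{|\mathcal C|}\le(\hat NM)^{1/2}$. The conditional expectation of $\Omega$ is at most
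$$2\nu\,(\hat NM\iota)^{1/2}\big(1+\tfrac1{2L}\big)^T+M\beta_T\,\nu\sqrt{2\iota}.$$

Now average over the empirical kernels with Lemma C.3 and Jensen's inequality, and then over $T$ with Lemma C.2:
$$\mathbb E[\Omega]\le4\sqrt2\,\nu\sqrt{NM\iota}+2\sqrt2\,\nu\sqrt{M\iota}\le9\nu\sqrt{NM\iota}.\qquad∎$$

### C.4 Proof of Lemma 4.3

Fix $\sigma$, let $\tau=T-m$, and define
$$p_c^\sigma=g^{\sigma,\tau}(\hat{\mathsf P}_{c,1},\dots,\hat{\mathsf P}_{c,T}).$$
By Lemma 4.2, these proposals are feasible in every cluster. The optimality of $\hat p$ gives
$$\sum_c\langle\hat p_c,y_c\rangle=\sum_c\langle\hat p_c,Z_c\rangle-\sum_c\langle\hat p_c,\xi_c\rangle\ \ge\ \sum_c\langle p^\sigma_c,Z_c\rangle-\Omega.\tag{10}$$

Given $\tau$, the empirical kernels of agent $c$ are independent and unbiased, and $g^{\sigma,\tau}$ is multilinear. By Lemma C.1(iv),
$$\mathbb E[p_c^\sigma(s,a)]=\sum_{t\ge0}(1-\gamma)\gamma^t\,\frac{\rho_{\min}}{\rho(s)}\,\mathbb P_c^\sigma(s_t=s,a_t=a)=\frac{\rho_{\min}}{\rho(s)}\,d_c^\sigma(s,a).$$
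This identity is exact however coarse the empirical kernels are, which is why no floor appears.

The vectors $p_c^\sigma$ and $Z_c$ are independent. Using (F1),
$$\mathbb E\langle p_c^\sigma,Z_c\rangle=\rho_{\min}\sum_{s,a}d_c^\sigma(s,a)A_c^{\pi_c^r}(s,a)=(1-\gamma)\rho_{\min}\big(J_c(\sigma)-J_c(\pi_c^r)\big).$$

Finally, the pivot tests use fresh samples. By Lemma 4.1, the expected increase of $J$ in round $r$ equals $M^{-1}\mathbb E\sum_c\langle\hat p_c,y_c\rangle$. Taking expectations in (10) and applying Lemma C.4 completes the proof. ∎

## D Convergence rate, sample, communication and time complexities

**Proof of Theorem 4.4.** Let $e_r=J_m^\star-\mathbb E[J(\boldsymbol\pi^r)]$, which may be negative. Take expectations in Lemma 4.3 and then the supremum over $\sigma$:
$$e_{r+1}\le\big(1-(1-\gamma)\rho_{\min}\big)e_r+\frac{9|\mathcal A|}{1-\gamma}\sqrt{\frac{N\iota}{MB}}.$$
The theorem follows by iterating from $e_0\le1/(1-\gamma)$ and summing the geometric series. ∎

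**Proof of Corollary 4.5.** With the stated $R$ and $B$, each term in Theorem 4.4 is at most $\epsilon/2$. The communication bound follows from $\mathbb ET\le L$.

*Samples.* In one round, an agent has three expected costs.

- The empirical kernels need $Tn_T|\mathcal U|$ transitions, each costing at most $2/\rho_{\min}$ samples. The total is $\tilde O(L^3\Lambda^2|\mathcal S|^2|\mathcal A|/\rho_{\min})$.
- The estimate $Z_c$ costs $O(B/(1-\gamma))$ samples.
- The pivot test uses at most $1/((1-\gamma)\rho_{\min})$ rollouts in expectation. By Wald's identity, it costs $O((1-\gamma)^{-2}\rho_{\min}^{-1})$ samples.

Multiplying by $R$ gives (7).

*Time.* Let $\Phi=\sum_{j\le k}\binom Tj$. The coefficients of the server's programs are rational, with bit length polynomial in $T$ and the parameters. By Lemma 4.2 and polynomial-time linear programming, the server's work in a round is polynomial in $\Phi$, $T$ and the parameters.

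It remains to check that every fixed moment of $\Phi$ and $T$ is polynomially bounded. For $T$ this follows from Lemma C.2. For $\Phi$, fix an integer $q\ge1$ and let $x=1/(3qL)$. Then $\Phi\le x^{-k}(1+x)^T$ and $(1+x)^q\le1+1/(2L)$. Lemma C.2 gives
$$\mathbb E[\Phi^q]\le2(3qL)^{kq}\le2M^{q(1+\log q)},$$
where we used $(3L)^k\le(2\Lambda)^{2k}\le M$ and $k\le\log M$. ∎

## E Proof of the statistical lower bounds

**The environments.** The states are $(i,z)$ for $0\le i\le d$ and $z\in\{0,1\}$, together with $\mathsf{win}$ and $\mathsf{end}$, which behave as in Appendix B. The actions are $\pm1$. Let $\alpha=16\epsilon$.

An environment is specified by $x\in\{0,1\}^d$ and $b\in\{\pm1\}$. For $i<d$, state $(i,z)$ leads to $(i+1,x_{i+1})$. From $(d,z)$, action $a$ leads to $\mathsf{win}$ with probability $(1+\alpha ba)/2$, and to $\mathsf{end}$ otherwise.

Let $\gamma=1-1/(2d+2)$, so that $\gamma^{d+1}\ge1/2$. Let $\rho$ be the equal mixture of the point mass at $(0,0)$ and the uniform law.

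The return of a history-dependent policy $\pi$ is $v_0+\frac\alpha2\,b\,Y(\pi,x)$, where $v_0$ is a constant. Here $Y(\pi,x)\in[-1,1]$ is the expectation of $\gamma^{t+1}a_t$ at the time $t$ at which level $d$ is visited, counted as $0$ if there is no such time. It does not depend on $b$.

**Part (a).** Assign $M/2^d$ agents to each $x$, with a common sign $b_x$. Draw the signs independently and uniformly. Then $N\le2^d$.

Consider the shared policy that, when started at $(0,0)$, reads $x$ from its history and plays $b_x$ at level $d$. From other starting states it plays uniformly. This policy shows that $J_0^\star\ge v_0+\alpha/8$. Writing $b_c$ and $x_c$ for the parameters of agent $c$, an algorithm with error at most $\epsilon=\alpha/16$ must satisfy
$$\frac1M\sum_c\mathbb E\big[b_c\,Y(\pi_c,x_c)\big]\ge\frac18.\tag{11}$$

Flipping $b_x$ changes only rows of the agents in group $x$, each by a $\chi^2$-divergence of $4\alpha^2/(1-\alpha^2)\le8\alpha^2$. Let $n_x$ be the expected total number of samples of that group. Apply (F4) conditionally on the other signs, taking as first instance the one with the smaller expected sample count. With Jensen's inequality, this gives $\mathbb E[b_xY(\pi_c,x)]\le2\alpha\sqrt{n_x}$ for each agent $c$ of the group.

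If $n$ is the number of samples per agent, the average of $n_x$ over $x$ is $nM/2^d$. Hence (11) implies $1/8\le2\alpha\sqrt{nM/2^d}$, that is,
$$n\ge\frac{2^d}{256\,\alpha^2M}=\frac{2^{-16}\,2^d}{M\epsilon^2}.$$
This bound holds on average over the signs, and therefore for some choice of them.

**Part (b).** Take $d=0$ and give every agent its own independent sign. Then $L=\Lambda=2$ and $\varepsilon_{\mathsf P}\le2\alpha\le1/16=\varepsilon_\star$, so $N=1$. We have $J_{\rm aware}^\star\ge v_0+\alpha/8$, so (11) holds again. The same argument with groups of one agent gives $1/8\le2\alpha\sqrt n$, that is, $n\ge2^{-16}/\epsilon^2$. ∎
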